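# Row-wise Dependence Can Mask Column-wise Dependence in the High-Dimensional Additive Matrix Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive matrix autoregression $Y_t=AY_{t-1}+Y_{t-1}B'+E_t$ with $d_1\le d_2$, each column appears to replicate the dynamics $A$ and each row the dynamics $B$. This suggests dividing the error bound of Ghosh, Roy and Chakraborty by $d_2$ in its $A$-terms and by $d_1$ in its $B$-terms. We show that this improvement is impossible, uniformly over Gaussian processes whose stationary covariance may have norm $Q$ as large as a fixed power of $Td_1d_2$. A vanishing perturbation of $A$ of rank $T+3$ can hide an entry of $B$ completely, even with bounded transition matrices and identity noise covariance. With a larger norm bound and logarithmically more rank, the same happens for rapidly mixing processes. For bounded transition matrices and well-conditioned noise, the bound can instead be divided by $d_1$, with only logarithmic dependence on $Q$. This is minimax optimal up to one logarithm in an explicit short-series regime. For unrestricted, rapidly mixing $d\times d$ models, the entrywise rate $1/(Td)$ is attainable if and only if $T\gtrsim\min(Q,d)$, up to logarithms.

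**Keywords:** High-Dimensional, Time Series, Matrix Autoregressive, Minimax Lower Bound

## 1 Introduction

Matrix-valued time series arise when the same $d_1$ variables are recorded for $d_2$ entities. Chen, Xiao and Yang [2] modeled them by a bilinear autoregression, and Zhang [3] by an additive one, in which the row-wise and column-wise effects are separate terms. Ghosh, Roy and Chakraborty [1] studied the additive model with low-rank plus sparse transition matrices. For ranks $R_i$ and sparsities $s_i$, they state a squared error bound of order

$$\sum_{i=1}^2Q_i^2\,\frac{R_id_i+s_i\log d_i}{T},\tag{1}$$

plus a term for the non-identifiability of the decomposition. Here the $Q_i$ bound certain spectral densities. A tensor version appears in [4].

Two features of (1) look improvable. First, it gives no credit for the $d_2$ columns that share $A$ or the $d_1$ rows that share $B$. Such a replication effect was recently established for the bilinear model, under bounded-covariance and restricted convexity assumptions [5]. Second, (1) grows with the spectral density, whereas the theory of learning without mixing [6, 7] finds that persistence tends to help. With $p_i=R_id_i+s_i$, these observations suggest the *mode-wise rate*

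$$\frac{p_1}{Td_2}+\frac{p_2}{Td_1},\tag{2}$$

up to logarithms of the dimensions and of a bound $Q$ on the stationary covariance.

We show that the two improvements cannot be had together. Take $d_1\le d_2$, $N=Td_1d_2$, and Gaussian errors with a well-conditioned covariance.

- **(a)** Suppose that $Q$ may be a large fixed power of $N$, that $R_1,s_1\ge T+3$, and that $s_2\ge3$. Then no estimator can tell whether a given entry of $B$ is $0$ or $1$. This holds even if $\|B\|\le2$, the rest of $B$ is known, and $A$ is known to within $1/N$. A second example needs no near unit roots (Theorem 3.1).
- **(b)** For bounded transition matrices, constrained least squares attains $(p_1+p_2)\log(NQ)/(Td_1)$, plus the non-identifiability term (Theorem 3.2). In a short-series regime this is optimal up to the logarithm, and it can exceed (2) by a power of the dimension (Corollary 3.1).
- **(c)** Under rapid mixing, the influence of $A$ on the rate for $B$ disappears once $T\gtrsim d_1+p_2/d_1$ (Theorem 3.3). For unrestricted square models, $T\gtrsim\min(Q,d)$ is necessary and sufficient for the entrywise mode-wise rate (Theorem 3.4). Both statements hold up to logarithms.

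The closest hardness result we know is that of Tsiamis and Pappas [8], who use chains of states to show that under-excited systems can be hard to learn. We also use chains, but every coordinate of our processes receives its own noise of unit variance. Lower bounds for prediction from few trajectories are given in [9]. Our mechanism resembles the incidental parameter problem [10] and the effect of low-rank nuisance terms in panel regression [11]. Here, however, the nuisance is a single time-invariant matrix that is already known to high precision. To our knowledge the lower bounds are new. Their last step is Le Cam's method of mixtures [12]. The upper bounds adapt the small-ball method [6, 13] and the blocking of dependent sequences [14].

Section 2 describes the construction and the estimators. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

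## 2 Masking in the Additive Matrix Autoregressive Model

### 2.1 Background

We observe $Y_0,\dots,Y_T\in\mathbb R^{d_1\times d_2}$ from the stationary solution of

$$Y_t=AY_{t-1}+Y_{t-1}B'+E_t,\qquad A=L_1+S_1,\quad B=L_2+S_2.\tag{3}$$

Transposing if necessary, we take $2\le d_1\le d_2$. Write $\Phi=\Phi_{A,B}$ for the linear map $Y\mapsto AY+YB'$, and $\Gamma$ for the covariance of $\mathrm{vec}(Y_t)$.

Suppose that one column of $Y_t$ is far larger than the others. A change in $A$ can then be invisible in the other columns and still move that column substantially. A change of rank $r$ offers about $rd_1$ free parameters, while the column contains $Td_1$ observations. When $r\ge T$, the change may therefore imitate any bounded effect of the other columns. The difficulty is to realize this with bounded $B$, for which neighboring columns are tightly linked, and without the stationary law of $Y_0$ revealing the difference.

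### 2.2 The masking construction

Fix integers $k\ge1$, $m\ge3$ and $r\le d_1$ with $km\le d_2$, and reals $h\ge1$ and $0<\epsilon\le1$. Call the first $r$ rows *sources*, and divide the first $km$ columns into $k$ *chains* of length $m$. Let $J$ be the $m\times m$ shift, so that $Je_j=e_{j+1}$ and $Je_m=0$. For $w\in\{0,1\}^k$, take $\Sigma=I$ as the error covariance and put

$$A=A_0+U,\qquad B_w=\mathrm{diag}\big(hJ+w_1e_me_1',\ \dots,\ hJ+w_ke_me_1',\ 0\big).\tag{4}$$

The fixed matrix $A_0$ vanishes outside its leading $r\times r$ block and has spectral norm at most $1-3\epsilon/4$. The *mask* $U$ vanishes outside its first $r$ columns.

Let $H$ be diagonal, with entry $\epsilon^{-1/2}(4h/\epsilon)^{j-1}$ for the $j$th column of each chain and $\epsilon^{-1/2}$ for the remaining columns. The rescaled process $Z_t=Y_tH^{-1}$ follows (3) with the same $A$. Its error covariance is at most $\epsilon I$, and its chain blocks are

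$$\tfrac{\epsilon}{4}J+\eta\,w_ce_me_1',\qquad \eta=(\epsilon/4h)^{m-1}.\tag{5}$$

### 2.3 Estimation of the parameters

We use three least squares estimators.

1. $(\hat L_1,\hat S_1,\hat L_2,\hat S_2)$ minimizes the residual sum of squares of (3) subject to Assumptions 3.2 and 3.3 below.
2. $\tilde B$ uses only the transitions $Y_{jq-1}\to Y_{jq}$, where $q=\lceil\log_2(32N^3Q^2)\rceil$. It constrains $B$ in the same way and leaves $A$ free.
3. $(\check A,\check B)$ uses the same thinned transitions and imposes only $\operatorname{tr}B=0$.

The first two involve non-convex constraints. The third solves a linear system.

## 3 Theoretical Results

As in [1], we measure the error by

$$e^2=\sum_{i=1}^2\Big(\|\hat L_i-L_i\|_F^2+\|\hat S_i-S_i\|_F^2\Big).$$

**Additional notation:** We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\sigma_{\min}(X)=\min_{\|u\|=1}\|Xu\|$. Put

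$$N=Td_1d_2,\quad \ell=\log(NQ),\quad p_i=R_id_i+s_i,\quad \nu=\max\{R_1,\lfloor s_1/d_1\rfloor\}.$$

The positive constants $c,C$ may change from line to line. In upper bounds they depend on $\kappa$ and $M$ below, and in lower bounds they are absolute. The symbol $C_*$ is a sufficiently large absolute constant.

Lemma 3.1 gives a general criterion for masking, and Theorem 3.1 applies it twice. Theorems 3.2 and 3.3 are the corresponding upper bounds. Theorem 3.4 treats moderate values of $Q$.

**Lemma 3.1.** *In (4), let $T'=T+m$, $K\ge T'd_1d_2$ and $0<\delta\le1$. Let $\mathcal J$ be a set of columns containing the last column of each chain, and let $\beta=\max\{1,\max_{j\notin\mathcal J}H_{jj}\}$. Let $X$ be the $r\times T'|\mathcal J|$ matrix formed by the source rows of the vectors $Z_te_j$, for $j\in\mathcal J$ and $-m\le t<T$. Suppose that, for the stationary process with $U=0$ and $w=0$:*

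1. *the source rows of $Z_t$ have joint covariance at least $\delta I$;*
2. *$P\{\sigma_{\min}(X)\le2\delta\}\le C_1/K$.*

*Suppose also that $\max\{\beta\eta,\eta/\epsilon\}\le\delta^2K^{-8}$. Draw the free entries of $U$ independently and uniformly from $[-\tau,\tau]$, where $\tau=\epsilon\delta K^{-4}$.*

*Then all these models are stationary, with $\|\Gamma\|\le3\|H\|^2$ and $\|\Phi^j\|\le\eta^{-1}(1-3\epsilon/8)^j$. The laws $\bar P_w$ of $(Y_0,\dots,Y_T)$, averaged over $U$, satisfy*

$$\mathrm{TV}(\bar P_w,\bar P_0)\le(C_1+C)/K\quad\text{for every }w.$$

We use the following assumptions.

**Assumption 3.1.** The vectors $\mathrm{vec}(E_t)$ are i.i.d. $N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$. The spectral radius of $\Phi$ is less than one, and $\|\Gamma\|\le Q$.

**Assumption 3.2.** For $i=1,2$, $\operatorname{rank}L_i\le R_i$, $S_i$ has at most $s_i$ non-zero entries, $\|L_i\|_\infty\le\alpha_i/d_i$, and $\|L_i+S_i\|\le M$. The bounds satisfy $R_i\le d_i$, $1\le s_i\le d_i^2$, $1\le\alpha_i\le d_i$ and $R_1\le s_1$.

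**Assumption 3.3.** $\operatorname{tr}B=0$. This may be omitted when $R_2+s_2\le d_2/4$.

**Assumption 3.4.** $\|\Phi^j\|^2\le Q\,2^{-j}$ for all $j\ge0$.

- In Assumption 3.1, $Q$ plays the role of the spectral bounds in (1). All our lower bounds use $\Sigma=I$, which has the Kronecker-sum form required in [1].
- Assumption 3.2 contains the spikiness condition of [15], which is also used in [1].
- Assumption 3.3 removes the ambiguity $(A,B)\mapsto(A+aI,B-aI)$. Our lower bounds do not exploit this ambiguity.
- Assumption 3.4 makes the process mix within $O(\ell)$ steps.

Let $\Theta$ be the class defined by Assumptions 3.1–3.3, and let $\Theta_{\rm mix}$ be its subclass satisfying Assumption 3.4.

**Theorem 3.1.** *Let $Q\ge N^{C_*}$ and let $k\ge1$ be an integer. Consider either*

*(a) the class $\Theta$, with $M\ge2$, $\ k(T+3)\le\nu$ and $3k\le s_2$; or*

*(b) the class $\Theta_{\rm mix}$, with $M\ge C_*$, $\ C_*k(T+\log N)\log N\le\nu$ and $C_*k\log N\le s_2$.*

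*Then the class contains a family (4), with a prior on $U$, such that $\|U\|_F\le1/N$ and $\mathrm{TV}(\bar P_w,\bar P_0)\le1/(8N)$ for all $w\in\{0,1\}^k$. Consequently, every estimator $\hat B$ satisfies*

$$P\big\{\|\hat B-B\|_F^2\ge k/8\big\}\ge\frac12-\frac1{8N}$$

*at some point of the class.*

Part (a) uses roots near the unit circle. In part (b), $A_0$ is diagonal with entries in $[0,1/4]$ and $B$ is nilpotent. In both examples the population loss has curvature at least $d_1$ in every direction that preserves $\operatorname{tr}B$. The sample loss is nevertheless almost flat along a data-dependent direction, as (A.2) shows.

**Theorem 3.2.** *On $\Theta$, for every $T\ge1$ and with probability at least $1-1/N$, the first estimator satisfies*

$$e^2\le C\left\{\frac{(p_1+p_2)\,\ell}{Td_1}+\frac{\alpha_1^2s_1}{d_1^2}+\frac{\alpha_2^2s_2}{d_2^2}\right\}.$$

The last two terms are the familiar price of the spikiness condition [15]. Let $\mathfrak R$ be the infimum of all $x$ for which some estimator has $P(e^2>x)\le1/4$ throughout $\Theta$.

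**Corollary 3.1.** *Let $M\ge2$, $Q\ge N^{C_*}$, $T+3\le\nu$, $s_2\ge3\nu/T$ and $p_2\le p_1$. Then*

$$c\,\frac{p_1}{Td_1}\le\mathfrak R\le C\,\frac{p_1\,\ell}{Td_1},$$

*where $C$ may also depend on $\alpha_1$ and $\alpha_2$.*

In this regime, (1) can be divided by the smaller dimension and, up to a logarithm, by no more. For example, take $\alpha_1=\alpha_2=1$, $Q=N^{C_*}$ and

$$T=n\ge3,\quad d_1=n^2,\quad d_2=n^3,\quad R_1=s_1=2n,\quad R_2=0,\quad s_2=6.$$

The mode-wise rate (2) is of order $1/n$, but $\mathfrak R$ is bounded away from zero.

**Theorem 3.3.** *On $\Theta_{\rm mix}$, if $T\ge C(d_1+p_2/d_1)\ell^2$, then with probability at least $1-1/N$,*

$$\|\tilde B-B\|_F^2\le C\,\frac{p_2\,\ell^2}{Td_1}.$$

Theorems 3.1(b) and 3.3 together exhibit a jump. Take $\nu=d_1\ge C\log^2N$, $R_2=0$, $s_2=\lceil C_*\log N\rceil$, $M=C_*$ and $Q=N^{C_*}$. The minimax squared error for $B$ over $\Theta_{\rm mix}$ is at least $1/8$ when $T\le cd_1/\log N$. It is at most $C\ell^3/d_1^2$ when $T\ge Cd_1\ell^2$.

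The last result allows $Q$ to be moderate and imposes no structure or separate norm bound on $A$ and $B$.

**Theorem 3.4.** *Let $d_1=d_2=d\ge3$ and $Q\ge C_*$. Consider all models satisfying Assumptions 3.1 and 3.4 with $\operatorname{tr}B=0$.*

*(a) If $T\ge C\min(Q,d)\ell^2$, then with probability at least $1-1/N$,*

$$\|\check A-A\|_\infty^2+\|\check B-B\|_\infty^2\le\frac{C\ell^2}{Td}.$$

*(b) For every $T$ and every estimator, there is a model in the class under which, with probability at least $2/5$,*

$$|\hat B_{31}-B_{31}|^2\ge\frac{c}{Td}\cdot\frac{\min(Q,d)}{T\log^3d}.$$

Thus, up to logarithms, the entrywise mode-wise rate is available exactly when $T\gtrsim\min(Q,d)$. The processes used for (b) are finite moving averages.

## 4 Discussion

The additive form separates the two temporal effects in the model equation, but a short series may not separate them statistically. The threshold $\nu$ in Theorem 3.1 depends on the complexity of $A$, although the matrix being hidden is $B$. None of this contradicts (1), which grows with the spectral density. It shows that this dependence cannot be made logarithmic while keeping the full gain from replication.

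The results have limits. The constant $C_*$ is large and has not been optimized, and Theorem 3.4(b) uses $\|B\|\asymp\sqrt Q$. Logarithmic gaps remain. When $\nu\ll T\ll d_1$, we do not determine the exact rate for $B$. We also do not know whether Theorem 3.2 can be matched in polynomial time.

## Appendix A Proofs of the theoretical results

Throughout, $D=d_1d_2$.

### Proof of Lemma 3.1

*Step 1: contraction.* Let $\tilde\Phi$ be the transition map of $Z_t$, and let $\tilde\Phi_0$ be its value at $(U,w)=(0,0)$. By (5),

$$\|\tilde\Phi_0\|\le1-\epsilon/2,\qquad \|\tilde\Phi-\tilde\Phi_0\|\le d_1\tau+\eta\le2\epsilon\delta K^{-3}\le\epsilon/8.$$

Hence $\|\tilde\Phi\|\le1-3\epsilon/8$. Since $3(1-3\epsilon/8)^2+\epsilon\le3$, the bound $\mathrm{Cov}(Z_t)\preceq3I$ is preserved over time and holds at stationarity. Undoing the rescaling gives the stated bounds on $\Gamma$ and $\Phi^j$.

Drive $Z_t$ and the process $Z_t^0$ with parameters $(0,0)$ by the same errors. Then

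$$Z_t-Z_t^0=\tilde\Phi(Z_{t-1}-Z_{t-1}^0)+(\tilde\Phi-\tilde\Phi_0)Z^0_{t-1}.$$

If both processes are stationary, or both start from the same state with covariance at most $3I$, summing the geometric series gives

$$\big(E\|Z_t-Z_t^0\|_F^2\big)^{1/2}\le10\,\delta K^{-3}\sqrt D.\tag{A.1}$$

*Step 2: a common initial law.* Only source rows enter $AY_{t-1}$, so these rows evolve autonomously. Since $B_w^m=0$, the other rows forget their initial values after $m$ steps. The law of $(Y_0,\dots,Y_T)$ is therefore unchanged if we start at time $-m$ with stationary source rows and zeros elsewhere.

By (A.1) and Cauchy–Schwarz, the stationary covariances of $Z_t$ and $Z_t^0$ differ by at most $35\delta K^{-2}$ in Frobenius norm. Theorem 1.1 of [16] gives

$$\mathrm{TV}\big(N(0,\Gamma_0),N(0,\Gamma_1)\big)\le\tfrac32\|\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}-I\|_F.$$

By condition 1, we may thus draw the initial source rows from their stationary law at $(0,0)$, at a cost of $CK^{-2}$ in total variation. Call the resulting law of $Y_{-m}$ by the name $\mu$. Let $p_{U,w}$ be the density of $(Y_{-m},\dots,Y_T)$ with respect to $\mu\otimes\text{Lebesgue}$. It suffices to compare the mixtures of these densities.

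*Step 3: the mask.* Fix $w$ and let $W=B_w-B_0$. Draw $U$ from its prior and the data from $p_{U,w}$. By condition 2, (A.1) and Markov's inequality, the following all hold with probability at least $1-(C_1+C)/K$:

$$\sigma_{\min}(X)\ge\delta,\quad \sum_{t=-m}^{T-1}\|Z_t\|_F^2\le K^2,\quad \sum_{t=1-m}^T\|E_t\|_F^2\le K^2,\quad \|U\|_\infty\le\tau(1-K^{-3}).$$

Let $F$ collect the columns in $\mathcal J$ of the matrices $Z_tW'$, in the same order as $X$. Let $V$ equal $\eta FX^+$ in its first $r$ columns and zero elsewhere, where $X^+$ is the pseudoinverse. This $V$ depends only on the data and $w$. On the event above, $X^+X=I$ and

$$\|V\|_F\le\eta K/\delta\le\tau K^{-3},$$

so $U+V$ lies in the support of the prior.

The residuals under $(U+V,0)$ are $E_t+G_t$, where

$$G_t=Y_{t-1}W'-VY_{t-1}=(\eta Z_{t-1}W'-VZ_{t-1})H.$$

The columns of $G_t$ in $\mathcal J$ vanish by the choice of $V$. Outside $\mathcal J$, the columns of $Z_{t-1}W'$ vanish and $H_{jj}\le\beta$. Therefore

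$$\sum_t\|G_t\|_F^2\le(\beta\eta K^2/\delta)^2\le K^{-12}.\tag{A.2}$$

It follows that $p_{U+V,0}/p_{U,w}\ge\exp(-2K^{-5})$ on this event.

*Step 4: integration.* Let $\pi$ be the prior density and $\bar p_w=\int\pi(U)p_{U,w}\,dU$. For each fixed data sequence $y$, translation invariance gives

$$\bar p_0(y)=\int\pi(U+V(y))\,p_{U+V(y),0}(y)\,dU.$$

Consequently

$$\int\min(\bar p_w,\bar p_0)\ge E\min\left\{1,\frac{\pi(U+V)\,p_{U+V,0}}{\pi(U)\,p_{U,w}}\right\}\ge1-\frac{C_1+C}{K}.\qquad\blacksquare$$

### Proof of Theorem 3.1

Take $K=C_0N^2$ with $C_0$ a large absolute constant. We verify the hypotheses of Lemma 3.1 with $C_1$ independent of $C_0$.

**Part (a).** Choose

$$m=3,\quad h=1,\quad r=kT',\quad \epsilon=K^{-24},\quad \delta=K^{-2}.$$

On the sources, let $A_0=(1-\epsilon)\Pi$, where $\Pi$ is a permutation consisting of $k$ cycles of length $T'$. Let $\mathcal J$ consist of the last columns of the chains. Then $\beta\eta=\sqrt\epsilon/4$ and $\eta/\epsilon=\epsilon/16$, both of which are at most $\delta^2K^{-8}$.

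At $(U,w)=(0,0)$, let $z_t^{(j)}$ be the source part of the $j$th column of a chain of $Z_t$, and put $x_t^{(j)}=\Pi^{j-t}z_t^{(j)}$. The rows of $(x_t^{(1)},x_t^{(2)},x_t^{(3)})$ are independent autoregressions with transition matrix $I+\epsilon(J/4-I)$. Their error covariance is at least $\epsilon e_1e_1'$. The contribution of $\epsilon e_1e_1'$ to the stationary covariance converges, as $\epsilon\to0$, to

$$\int_0^\infty e^{s(J/4-I)}e_1e_1'e^{s(J/4-I)'}\,ds.$$

This matrix is positive definite, because $e^{sJ/4}e_1=(1,s/4,s^2/32)'$. Columns outside the chains are independent of these and have covariance at least $I/2$. So the source covariance is at least $cI$, which gives condition 1.

Each entry of $x_t^{(3)}-x_{t-1}^{(3)}$ has standard deviation at most $3\epsilon$. Let $X^*$ be obtained from $X$ by replacing each $z_t^{(3)}$ with $\Pi^{t+3}z_{-3}^{(3)}$. Then $E\|X-X^*\|_F^2\le9K^2\epsilon^2$.

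The matrix $X^*$ is a $k\times k$ array of independent circulant blocks of order $T'$. Each block is generated by i.i.d. centered Gaussians of a common variance, which is at least $c$. The discrete Fourier transform makes $X^*$ block diagonal, with $T'$ blocks of order $k$. Each of these has i.i.d. real or circular complex Gaussian entries of variance at least $c$.

If such a block has $\sigma_{\min}\le x$, then one of its columns lies within $x\sqrt k$ of the span of the others. This has probability at most $Ck^{3/2}x$. Hence

$$P\{\sigma_{\min}(X^*)\le3\delta\}\le CT'k^{3/2}\delta\le C/K.$$

Markov's inequality for $X-X^*$ now gives condition 2. Finally, $\|A\|<1$, $\|B_w\|\le2$ and $\|\Gamma\|\le768K^{120}\le N^{C_*}$.

**Part (b).** Choose

$$m=\lceil\log K\rceil,\quad \epsilon=1,\quad n=T'mk,\quad r=4n.$$

Let $\mathcal J$ contain all chain columns, so that $\beta=1$. Divide the sources into $2m$ equal groups, and let $A_0$ be diagonal with value $\lambda_a=a/(8m)$ on group $a$. At $(0,0)$, each source row follows, within each chain, an independent autoregression. Its transition matrix is $F_a=\lambda_aI+J/4$ and its error covariance is at least $e_1e_1'$.

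We have $e_{i+1}=4^i(F_a-\lambda_aI)^ie_1$. This is a combination of $e_1,F_ae_1,\dots,F_a^ie_1$ whose coefficients have absolute sum at most $5^i$. The stationary covariance is therefore at least $25^{-m}I$. Columns outside the chains have covariance at least $I$.

Let $\Omega_a$ be the covariance of a row of $X$ in group $a$. We claim that every set $\mathcal A$ of $m$ groups satisfies

$$\sum_{a\in\mathcal A}\Omega_a\succeq500^{-2m}I.\tag{A.3}$$

Fix $|z|=1$. Within a chain, the spectral density times $2\pi$ dominates $v_av_a^*$, where $v_a=(z-F_a)^{-1}e_1$ has entries $4^{1-j}(z-\lambda_a)^{-j}$. For $u\in\mathbb C^m$, define

$$f(x)=\sum_{j=1}^mu_j4^{1-j}(z-x)^{m-j}.$$

This polynomial has degree less than $m$, and $|f(\lambda_a)|\le(5/4)^m|u'v_a|$. The nodes $\lambda_a$ are separated by at least $1/(8m)$. For $|x-z|=1$, Lagrange interpolation therefore gives

$$|f(x)|\le\max_{a\in\mathcal A}|f(\lambda_a)|\sum_{i=1}^m\frac{(9/4)^{m-1}(8m)^{m-1}}{(i-1)!\,(m-i)!}\le(36e)^{m-1}\max_{a\in\mathcal A}|f(\lambda_a)|.$$

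By Parseval's identity on this circle,

$$\|u\|\le4^{m-1}\max_{|x-z|=1}|f(x)|\le500^m\max_{a\in\mathcal A}|u'v_a|.$$

Apply this to the Fourier transform in time of a test vector, integrate over $z$, and sum over the chains. This proves (A.3).

Put $b^2=500^{-2m}/m$. By (A.3), for any unit vector $u\in\mathbb R^n$, at most $m-1$ groups have $u'\Omega_au<b^2$. So at least $2n$ of the independent coordinates of $Xu$ have variance at least $b^2$. Bounding their joint density gives

$$P(\|Xu\|\le x)\le(x^2/b^2)^n.$$

Take $x=b^2/(6K^2)$ and an $x/(2K)$-net of the unit sphere with at most $(6K/x)^n$ points. The union bound over this net is at most $K^{-n}$. Also $P(\|X\|_F>K)\le3/K$. Hence $\sigma_{\min}(X)>x/2$ with probability at least $1-4/K$, and conditions 1 and 2 hold with $\delta=x/4$.

Since $K\le e^m$, we have $\delta^2K^{-8}\ge C^{-m}$. A large absolute constant $h$ thus ensures $\eta=(4h)^{1-m}\le\delta^2K^{-8}$. Finally, $\|B_w\|\le h+1$, $\|\Phi^j\|^2\le\eta^{-2}2^{-j}$ and $\|\Gamma\|\le3\eta^{-2}\le N^{C_*}$.

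**Conclusion.** In both parts, $km\le r\le\nu\le d_1\le d_2$ and $km\le s_2$. Take $L_2=0$ and $S_2=B_w$, which has zero trace. If $r\le R_1$, take $L_1=U$ and $S_1=A_0$. Otherwise $rd_1\le s_1$, and we take $L_1=0$ and $S_1=A$. The family then lies in the stated class, and Lemma 3.1 gives the total variation bound.

Draw $w$ uniformly and round the $k$ relevant entries of $\hat B$ to $0$ or $1$. If the data came from $\bar P_0$, independently of $w$, the number of mistakes would be $\mathrm{Binomial}(k,1/2)$. It would then be at least $k/2$ with probability at least $1/2$. Each mistake contributes at least $1/4$ to $\|\hat B-B_w\|_F^2$. Replacing $\bar P_0$ by $\bar P_w$ changes the probability by at most $1/(8N)$. $\blacksquare$

### Basic inequalities

Consider pairs $(X_j,\xi_j)$, for $j\le n\le T$, with the following properties:

- given the earlier $X$'s, $X_j$ is Gaussian with covariance at least $I$, and $E\|X_j\|_F^2\le DQ$;
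- $\xi_j\sim N(0,\Sigma)$ is independent of $X_j$ and of the earlier pairs.

For a fixed linear map $\Delta$, put $\mathcal F(\Delta)=\sum_j\|\Delta X_j\|_F^2$ and $\mathcal G(\Delta)=\sum_j\langle\xi_j,\Delta X_j\rangle$. Each of the following holds with probability at least $1-e^{-x}$:

$$\mathcal F(\Delta)\ge\tfrac n2\|\Delta\|_F^2-2\|\Delta\|^2x,\qquad \mathcal G(\Delta)\le\tfrac14\mathcal F(\Delta)+2\kappa x.\tag{A.4}$$

For the first, take $\lambda=1/(2\|\Delta\|^2)$. The conditional expectation of $e^{-\lambda\|\Delta X_j\|_F^2}$ is at most

$$\det(I+2\lambda\Delta\Delta')^{-1/2}\le e^{-\lambda\|\Delta\|_F^2/2}.$$

Iterate and apply Markov's inequality. For the second, use $E\exp(\lambda\mathcal G-\lambda^2\kappa\mathcal F/2)\le1$ with $\lambda=1/(2\kappa)$.

*Identifiability.* Let $W$ be a multiple of a difference of two admissible matrices $B$. By Assumption 3.3, either $\operatorname{tr}W=0$ or $\operatorname{rank}W\le d_2/2$. In both cases $(\operatorname{tr}W)^2\le d_2\|W\|_F^2/2$. For any $U$, the map $\Delta=\Phi_{U,W}$ satisfies

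$$\|\Delta\|_F^2=d_2\|U\|_F^2+d_1\|W\|_F^2+2\operatorname{tr}U\operatorname{tr}W.$$

It follows that

$$\|\Delta\|_F^2\ge\tfrac14\big(d_2\|U\|_F^2+d_1\|W\|_F^2\big),\qquad \|\Delta\|^2\le8\|\Delta\|_F^2/d_1.\tag{A.5}$$

*Nets.* Let $\varepsilon_0=(NQ)^{-10}$. An admissible $L_i$ is a product of a $d_i\times R_i$ and an $R_i\times d_i$ matrix with entries bounded by $d_i$. The entries of $S_i$ are bounded by $M+1$. Rounding these entries and enumerating the supports shows that the admissible matrices $L_i+S_i$ contain a Frobenius $\varepsilon_0$-net of log-cardinality at most $Cp_i\ell$.

With probability at least $1-1/(4N)$, both $\sum\|X_j\|_F^2$ and $\sum\|\xi_j\|_F^2$ are at most $8N^2Q$. On this event, when $\|U\|,\|W\|\le2M$, moving $U$ and $W$ by $\varepsilon_0$ changes $\mathcal F$, $\mathcal G$ and $n\|\Delta\|_F^2$ by at most $C$.

*Curvature on subspaces.* Consider $n_0$ linear spaces of maps satisfying (A.5), each of dimension at most $p$. If $nd_1\ge C(p\ell+\log n_0)$, then with probability at least $1-1/(4N)$,

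$$\mathcal F(\Delta)\ge n\|\Delta\|_F^2/16\quad\text{on all these spaces}.\tag{A.6}$$

To see this, apply (A.4) to $\varepsilon_0$-nets of their unit spheres, with $x=\log n_0+Cp\ell$. This gives $\mathcal F\ge n/2-16x/d_1\ge n/4$ on the nets. Passing to the spheres changes $\sqrt{\mathcal F}$ by at most $\varepsilon_0\sqrt{8N^2Q}\le1/4$.

*Thinning.* Under Assumption 3.4, let $n=\lfloor T/q\rfloor$, $X_j=Y_{jq-1}$ and $\xi_j=E_{jq}$. Then $X_{j+1}=\Phi^{q-1}Y_{jq}+\zeta_j$. The term $\zeta_j$ is built from the intervening errors, and its covariance lies between $I$ and $QI$.

By the chain rule, the Kullback–Leibler divergence to the law in which the terms $\Phi^{q-1}Y_{jq}$ are deleted is at most $NQ^22^{-q}$. By Pinsker's inequality, at a cost of $1/(8N)$ in probability, we may therefore treat all the $X_j$ and $\xi_j$ as independent centered Gaussians. They satisfy $I\preceq\mathrm{Cov}(X_j)\preceq QI$, and the responses are $\Phi X_j+\xi_j$.

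### Proof of Theorem 3.2 and Corollary 3.1

Take $(X_j,\xi_j)=(Y_{j-1},E_j)$ and $n=T$. Optimality gives $\mathcal F(\hat\Delta)\le2\mathcal G(\hat\Delta)$ for $\hat\Delta=\Phi_{\hat A-A,\hat B-B}$.

Apply (A.4) to the product of the two nets, centered at $(A,B)$, with $x=C(p_1+p_2)\ell$. At the net point $\Delta$ nearest to $\hat\Delta$,

$$\mathcal F(\Delta)\le2\mathcal G(\Delta)+C\le\tfrac12\mathcal F(\Delta)+4\kappa x+C.$$

Since $\|\Delta\|\le4M$, the first inequality in (A.4) yields $T\|\hat\Delta\|_F^2\le Cx$. By (A.5),

$$d_2\|\hat A-A\|_F^2+d_1\|\hat B-B\|_F^2\le C(p_1+p_2)\ell/T.$$

The matrix $\hat S_1-S_1$ has at most $2s_1$ non-zero entries, and $\|\hat L_1-L_1\|_\infty\le2\alpha_1/d_1$. Therefore

$$\|\hat S_1-S_1\|_F\le\|\hat A-A\|_F+2\alpha_1\sqrt{2s_1}/d_1.$$

The triangle inequality then bounds $\hat L_1-L_1$. The same argument applies to $B$, which proves the theorem.

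For the corollary, apply Theorem 3.1(a) with $k=\lfloor\nu/(T+3)\rfloor\ge p_1/(24Td_1)$, and use $e^2\ge\frac12\|\hat B-B\|_F^2$. In the upper bound, the spikiness terms total at most $\alpha_1^2+\alpha_2^2$, while $p_1/(Td_1)\ge1$. $\blacksquare$

### Proof of Theorem 3.3

Work with the independent thinned sample. Let $\mathcal P$ project onto the orthogonal complement of $\{(UX_j)_j:U\in\mathbb R^{d_1\times d_1}\}$. Define

$$\mathcal F^\perp(W)=\|\mathcal P(X_jW')_j\|^2=\min_U\mathcal F(\Phi_{U,W}),\qquad \mathcal G^\perp(W)=\big\langle(\xi_j)_j,\mathcal P(X_jW')_j\big\rangle.$$

Optimality gives $\mathcal F^\perp\le2\mathcal G^\perp$ at $W=\tilde B-B$.

Given the $X_j$, the variable $\mathcal G^\perp(W)$ is centered Gaussian with variance at most $\kappa\mathcal F^\perp(W)$. So the second inequality in (A.4) holds for these two quantities. Applying it on the net for $B$, with $x=Cp_2\ell$, shows that $\mathcal F^\perp(W)\le Cp_2\ell$ at the net difference $W$ nearest to $\tilde B-B$.

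For each net difference $W$, the space $\{\Phi_{U,aW}:U\in\mathbb R^{d_1\times d_1},\,a\in\mathbb R\}$ has dimension at most $d_1^2+1$. The condition on $T$ lets us apply (A.6) to all these spaces. With (A.5), this gives $\mathcal F^\perp(W)\ge nd_1\|W\|_F^2/64$. Since $n\ge cT/\ell$, the result follows. $\blacksquare$

### Proof of Theorem 3.4

**Part (a).** Use the independent thinned sample and the space $\mathcal L=\{\Phi_{U,W}:\operatorname{tr}W=0\}$. On this space, $\|\Phi_{U,W}\|_F^2=d(\|U\|_F^2+\|W\|_F^2)$.

We first show that $\mathcal F(\Delta)\ge n\|\Delta\|_F^2/16$ on $\mathcal L$, with probability at least $1-1/(4N)$. If $Q>d$, this is (A.6).

If $Q\le d$, let $\mathcal H_j$ be the operator on $\mathcal L$ representing the quadratic form $\|\Delta X_j\|_F^2$. Then $E\mathcal H_j\succeq I$ and $\|\mathcal H_j\|\le2\|X_j\|^2/d$. By Jensen's inequality, $E\|X_j\|^4$ is at most its value for i.i.d. $N(0,Q)$ entries, so $E\|\mathcal H_j\|^2\le CQ^2$. A non-negative Gaussian quadratic form has second moment at most three times its squared mean. Cauchy–Schwarz therefore gives $E\mathcal H_j^2\preceq C'Q\,E\mathcal H_j$.

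With $\lambda=1/(C'Q)$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ yields $Ee^{-\lambda\mathcal H_j}\preceq e^{-\lambda/2}I$. The matrix Laplace transform bound [17, Theorem 3.6] then gives

$$P\Big\{\lambda_{\min}\Big(\sum_j\mathcal H_j\Big)\le\frac n4\Big\}\le e^{\lambda n/4}\operatorname{tr}\exp\Big(\sum_j\log Ee^{-\lambda\mathcal H_j}\Big)\le2d^2e^{-\lambda n/4}.$$

This is at most $1/(4N)$ when $n\ge CQ\ell$.

Given such a design, every entry of the least squares error is centered Gaussian with variance at most $16\kappa/(nd)$. A union bound completes part (a).

**Part (b).** Let $i_*=\lceil\log_2d\rceil$ and $T'=T+i_*+2$. Divide the rows into consecutive layers $I_0,\dots,I_{i_*}$, where $I_i$ has $2^{i+2}T'$ rows until the rows are exhausted. Let the blocks $I_i\times I_{i-1}$ of $A$ have independent $N(0,\tau^2)$ entries, with $\tau^2=c_1/(T'd)$, and let all other entries vanish. Take $\Sigma=I$ and

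$$B_w=e_3(he_2+we_1)',\qquad h^2=c_2Q\ge1,\quad 0\le w\le1.$$

For small $c_1$, comparison with a full Gaussian matrix gives $(E\|A\|^8)^{1/8}\le1/40$. Hence $\|A\|\le1/2$ with prior probability at least $19/20$. Since $B_w^2=0$,

$$\Phi^jY=A^jY+jA^{j-1}YB_w'.$$

When $\|A\|\le1/2$, this gives $\|\Phi^j\|\le2^{-j}(1+4jh)$, so the model belongs to the class if $c_2$ is small.

Also $\Phi^{i_*+2}=0$. We may therefore run $T'$ transitions from any initial state, and the last $T+1$ states will have the stationary law. Start from $Y_0=g_1e_2'+hg_2e_3'$, where $g_1,g_2$ are independent standard Gaussian vectors. Let $\bar P_w$ be the law of this whole trajectory, averaged over $A$. We bound $\mathrm{KL}(\bar P_w\|\bar P_0)$ by the chain rule over layers.

*One row.* Condition on $Y_0$ and on the earlier layers. The rows of layer $i\ge1$ are then independent. Let $X$ be the $n\times T'd$ matrix listing layer $i-1$ at times $0,\dots,T'-1$, where $n=|I_{i-1}|\ge4T'$. For a row $y_t$ of layer $i$, the stacked residual $\rho=(y_t-B_wy_{t-1})_{1\le t\le T'}$ has law $N(0,\Psi)$, where $\Psi=I+\tau^2X'X$.

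The residual computed with $B_0$ is $\rho+wg$, where $g=\mathcal S\rho$. The matrix $\mathcal S$ moves the first coordinate at time $t-1$ to the third coordinate at time $t$. Both residual maps have unit Jacobian, and $E\rho'\Psi^{-1}\mathcal S\rho=\operatorname{tr}\mathcal S=0$. The row therefore contributes

$$\frac{w^2}2E\,g'\Psi^{-1}g=\frac{w^2}2E\min_v\Big\{\|g-X'v\|^2+\tau^{-2}\|v\|^2\Big\}.$$

Split $X$ into the $n\times T'$ matrix $X_3$ of third columns and the remainder $X_*$. The vector $g$ is supported on the third coordinates. Its restriction $g_3$ has conditional covariance at most $(1+\tau^2\|X_*\|^2)I$. Choosing $v=X_3(X_3'X_3)^{-1}g_3$ bounds the contribution by

$$\frac{w^2}{2\tau^2}E\Big[(1+\tau^2\|X_*\|^2)^2\operatorname{tr}(X_3'X_3)^{-1}\Big].\tag{A.7}$$

*The remainder.* The matrix $X_*$ of a layer is the sum of two terms. The first has independent entries that are standard Gaussian or zero. The second is a block of $A$ times a time shift of the previous layer's $X_*$, and these two factors are independent. Induction over layers gives $(E\|X_*\|^8)^{1/8}\le C\sqrt{T'd}$.

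*The third columns.* We have $X_3=hG+X^\circ$. Here $G$ consists of this layer's entries of $g_2,g_1,E_1e_2,\dots,E_{T'-2}e_2$, and $X^\circ$ is independent of $G$. The trace in (A.7) is the sum of the inverse squared distances from each column of $X_3$ to the span of the others. Each squared distance stochastically dominates $h^2\chi^2_{n-T'+1}$. Since $n\ge4T'\ge20$, the trace has $L^2$ norm at most $CT'/(h^2n)$.

*Summation.* By Cauchy–Schwarz, (A.7) is at most $Cw^2T'^2d/(Qn)$. Layer $i$ has at most $2n$ rows. Layer $0$ has $\Psi=I$ and contributes at most $2w^2T'^2$. Hence

$$\mathrm{KL}(\bar P_w\|\bar P_0)\le Cw^2T'^2\Big(1+\frac{i_*d}{Q}\Big).$$

Choose $w^2=c\min(Q,d)/(T'^2i_*d)$, so that $\mathrm{TV}(\bar P_w,\bar P_0)\le1/10$. For any estimator, the probabilities of an error of at least $w/2$ under the two mixtures sum to at least $9/10$. Discarding the prior mass outside the class leaves at least $8/10$. One model in the class therefore has error probability at least $2/5$. Since $T'\le CT\log d$, this proves part (b). $\blacksquare$
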